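# On necessary and sufficient conditions for the existence of efficient solutions to vector optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which vector-valued mappings keep an efficient solution under all continuous perturbations. We introduce cyclic lower semicontinuity, a condition on sums of jumps at distinct points. For a compact admissible set and a relatively compact range, it yields efficient solutions for every closed convex pointed cone. If the cone has interior points, the admissible set is compact metric and the range is relatively norm compact, its finite form is necessary and sufficient for weakly efficient solutions to persist under restrictions and continuous perturbations.

We then consider Banach space valued multiple integrals $\int f(\nabla u)\,dx$ that have $p$-growth, $p>1$, and are coercive along a quasi-interior point of the cone. The cone may have empty interior. The Dirichlet problem attains its efficient infimum for every integrably bounded Carathéodory lower order term if and only if the integral is cyclically lower semicontinuous, and if and only if $f$ is quasiconvex in a transfinite lexicographic sense.

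## Introduction

The subject of this paper is the semicontinuity that the direct method needs when the cost takes values in a Banach space $Y$ ordered by a closed convex pointed cone $\Lambda$. For $Y=\mathbb R$ the answer is classical. A bounded function on a compact metric space is lower semicontinuous exactly when all its continuous perturbations attain their minima on all non-empty closed sets. For coercive multiple integrals with $p$-growth, minimizers exist for all lower order terms and boundary data exactly when the integrand is quasiconvex (Morrey [14], Acerbi and Fusco [1], Ball and Murat [2]).

In the vector case many sufficient conditions are known (see, for example, [5, 7, 11, 12]). For integral functionals, the existence theorems of [3, 15, 18] rest on convexity assumptions. Kogut, Manzo and Nechay [10] sought an existence theorem that uses neither interior points of $\Lambda$ nor scalarization, and that gives a value minimal in the *closure* of the image. Their $\Lambda_\tau$-lower semicontinuity is defined through the efficient infimum of the problem itself. As they point out, it is lost under sums and restrictions.

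We look for a condition that survives restrictions and continuous perturbations, and that is also necessary. It turns out that solvability is governed by *sums* of jumps at distinct points. Theorem 1 is the resulting existence theorem for an arbitrary cone, under compactness of the admissible set and relative compactness of the range. Theorem 2 gives an exact criterion for weak efficiency when the cone has interior points, in the metric and norm compact setting.

Theorem 3 is a Morrey–Ball–Murat theorem in ordered Banach spaces. It holds under the growth condition (1) below, in all dimensions, and allows cones with empty interior, such as the positive cone of $L^q$. Under the same condition, Theorem 4 shows that Pareto solvability for all lower order terms forces some weighted sum of the integrand to be quasiconvex. We know of no earlier criteria of this kind.

Several tools have known origins. Lemma 2 uses Easton's strong chains (see [19]), and recurrence for discontinuous maps was studied by Della Corte and Farotti [4]. Lexicographic separation goes back to Klee (see [13]), and the induction in Lemma 6 is of the kind used by Sterna-Karwat [17]. Lemma 4 is the rescaling argument of [2]. Lemma 7 draws on De Giorgi's averaging over truncations, Widman's hole filling and the Modica–Mortola estimate.

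Sections 1 and 2 fix the notation and the problems. Section 3 introduces the new semicontinuity property and compares it with earlier ones. Section 4 contains the results for general mappings. Sections 5 and 6 prepare the criterion for multiple integrals, which is proved in the last section.

## 1 Notation and preliminaries

Let $Y\neq\{0\}$ be a real Banach space and $\Lambda\subset Y$ a closed convex pointed cone. We write $y\preceq z$ if $z-y\in\Lambda$, and put
$$\Lambda_0=\Lambda\setminus\{0\},\qquad \Lambda^*=\{\ell\in Y^*:\ \ell\ge0\text{ on }\Lambda\}.$$
A *weighted sum* of a $Y$-valued mapping $F$ is a function $\ell F=\ell\circ F$ with $\ell\in\Lambda^*\setminus\{0\}$. The letter $\tau$ stands for the strong ($s$) or the weak ($w$) topology of $Y$.

An element $e\in\Lambda$ is *quasi-interior* if $\ell(e)>0$ for all $\ell\in\Lambda^*\setminus\{0\}$. Interior points have this property. So does every a.e. positive function in $L^q(0,1)$, $1\le q<\infty$.

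**Definition 1.** Let $(\ell_\alpha)_{\alpha<\vartheta}$ be a family of non-zero elements of $Y^*$ indexed by ordinals. A vector $y$ is *lexicographically positive* if the numbers $\ell_\alpha(y)$ are not all zero and the first non-zero one is positive. The family is a *scale* if every element of $\Lambda_0$ is lexicographically positive.

Given a scale, let $\Pi$ be the set of vectors that are lexicographically positive or annihilated by all $\ell_\alpha$. It is a convex cone disjoint from $-\Lambda_0$, and all elements of $\Pi+\Lambda_0$ are lexicographically positive. Note also that $\ell_0\in\Lambda^*$.

## 2 Setting of the optimization problems

Following [10], we denote by $\langle X_\partial,F,\Lambda\rangle$ the problem of minimizing $F:X_\partial\to Y$ with respect to $\Lambda$. Admissible sets $X_\partial$ are always non-empty.

**Definition 2.** A point $x_0\in X_\partial$ is

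1. a *$\Lambda_\tau$-efficient solution* [10] if $F(x_0)-\Lambda_0$ does not meet $\mathrm{cl}_\tau F(X_\partial)$;
2. a *Pareto solution* if $F(x_0)-\Lambda_0$ does not meet $F(X_\partial)$;
3. a *weakly efficient solution*, in the case $\mathrm{Int}\,\Lambda\ne\emptyset$, if $F(x_0)-\mathrm{Int}\,\Lambda$ does not meet $F(X_\partial)$.

In case 1 we also say that the efficient infimum is attained. Every $\Lambda_w$-efficient solution is $\Lambda_s$-efficient, and every $\Lambda_s$-efficient solution is a Pareto solution.

Sections 5–7 concern the following variational problem. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $1<p<\infty$, $\mathbb M=\mathbb R^{N\times n}$ and $X=W_0^{1,p}(\Omega;\mathbb R^N)$. Let $f:\mathbb M\to Y$ be continuous. We assume that there are a quasi-interior point $e$ and a constant $a\ge1$ such that
$$(a^{-1}|\xi|^p-a)\,e\preceq f(\xi)\preceq a(1+|\xi|^p)\,e,\qquad \|f(\xi)\|\le a(1+|\xi|^p)\quad\text{for all }\xi\in\mathbb M.\tag{1}$$
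Let $\mathcal G$ be the class of Carathéodory mappings $g:\Omega\times\mathbb R^N\to Y$ whose norm is bounded by an integrable function of $x$. Using Bochner integrals, we set
$$I(u)=\int_\Omega f(\nabla u)\,dx,\qquad J_g(u)=I(u)+\int_\Omega g(x,u)\,dx .$$
By (1), every weighted sum of $I$ is coercive on each class $u_0+X$, $u_0\in W^{1,p}(\Omega;\mathbb R^N)$. The term containing $g$ is bounded. By Rellich's theorem and dominated convergence, it takes weakly convergent sequences to norm convergent ones.

## 3 Cyclic lower semicontinuity property

Let $K$ be a compact Hausdorff space and $F:K\to Y$. A vector $d$ is a *jump* of $F$ at $x$ if $F(x)+d\in\mathrm{cl}_\tau F(U)$ for every neighborhood $U$ of $x$. For metrizable $K$ and $\tau=s$, this means that $F(x_k)\to F(x)+d$ for some sequence $x_k\to x$.

**Definition 3.** Consider a non-empty set of triples $(x,d,\lambda)$, where $d$ is a jump of $F$ at $x$ and $\lambda\in\Lambda_0$. It is a *balanced family* if, for each of its members and each $\tau$-neighborhood $V$ of $0$, there are finitely many members $(x_i,d_i,\lambda_i)$, including the given one, such that
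$$\text{the points }x_i\text{ are pairwise distinct and}\quad \sum_i(d_i+\lambda_i)\in V .$$
The mapping $F$ is *cyclically lower semicontinuous* (c-lsc) if it has no balanced family.

Adding a $\tau$-continuous mapping does not change the jumps, and restricting $F$ creates no new ones. So both operations preserve this property.

If jumps $d_1,\dots,d_m$ at distinct points have sum $-\lambda\in-\Lambda_0$, then the triples $(x_i,d_i,\lambda/m)$ form a balanced family. Together with the next lemma, this shows that for $Y=\mathbb R$, $\Lambda=\mathbb R_+$ and bounded $F$ we recover ordinary lower semicontinuity.

**Lemma 1.** *The mapping $F$ is c-lsc in each of the following cases:*

1. *$\mathrm{cl}_\tau(\Sigma+\Lambda)$ does not meet $-\Lambda_0$, where $\Sigma$ is the set of finite sums of jumps at distinct points;*
2. *for some scale, all jumps of $F$ lie in $\Pi$.*

*Proof.* Any member $(x,d,\lambda)$ of a balanced family satisfies $-\lambda\in\mathrm{cl}_\tau(\Sigma+\Lambda)$. This settles case 1.

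In case 2, suppose that a balanced family exists. All its vectors $d+\lambda$ are lexicographically positive. Let $\alpha$ be the first index such that $\ell_\alpha$ does not vanish on all of them. Then $\ell_\alpha$ is non-negative on all of them and positive on one. Sums containing that one cannot approach $0$, a contradiction. ∎

**Remark 1.** Let $K$ be metrizable and $\tau=s$. The mapping $F$ is *order lower semicontinuous* [5] if $F(x)\preceq F(x_k)+o(1)$ whenever $x_k\to x$ and $F(x_k)+o(1)$ is non-increasing. This property follows from the usual lower semicontinuity. If $F(x_k)$ converges, then $F(x_k)+o(1)$ can be made constant. Hence all jumps of such a mapping lie in $\Lambda$, and it is c-lsc by case 1.

**Example 1.** Let $K=[0,1]$ and $\Lambda=\mathbb R^2_+$. Put $F=0$ on $(0,1)$, $F(0)=-d_1$ and $F(1)=-d_2$. The non-zero jumps are $d_1$ and $d_2$.

First take $d_1=(1,-2)$ and $d_2=(-6,3)$. Then $\Sigma=\{0,d_1,d_2,(-5,1)\}$, so $F$ is c-lsc. No weighted sum of $F$ is lower semicontinuous, because $4d_1+d_2=(-2,-5)$. The mapping is not order lower semicontinuous, and its sublevel set $\{F\preceq0\}$ is not closed.

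Now take $d_1=(1,-2)$ and $d_2=(-2,1)$. The three values of $F$ are pairwise incomparable, so $F$ is $\Lambda_s$-lower semicontinuous in the sense of [10]. But $d_1+d_2=(-1,-1)$. By Theorem 2 below, some continuous perturbation of $F$ has no weakly efficient solution on some closed set.

## 4 Existence theorem for general mappings and its converse

**Lemma 2.** *Suppose that $K\neq\emptyset$ and that $Z=\mathrm{cl}_\tau F(K)$ is $\tau$-compact. Let $E\subset\Lambda_0$. If $F(x)-E$ meets $Z$ for every $x\in K$, then $F$ has a balanced family in which all $\lambda$ belong to $E$.*

*Proof.* For each $x$ choose $\lambda(x)\in E$ with $F(x)-\lambda(x)\in Z$. By compactness of $K$, for each $z\in Z$ there is a point $x(z)$ at which $d(z)=z-F(x(z))$ is a jump. Define $T:Z\to Z$ by $Tz=F(x(z))-\lambda(x(z))$. Then
$$z-Tz=d(z)+\lambda(x(z)).\tag{2}$$
The map $T$ need not be continuous. Still, Zorn's lemma and compactness give a minimal non-empty $\tau$-closed set $M\subset Z$ with $T(M)\subset M$. We show that the triples $(x(z),d(z),\lambda(x(z)))$, $z\in M$, form a balanced family.

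Fix $z_0\in M$ and a $\tau$-continuous seminorm $q$. Define the cost of a chain $z_0,z_1,\dots,z_k$ in $M$, $k\ge1$, as $\sum_{i<k}q(z_{i+1}-Tz_i)$. Let $M'$ be the set of points that are ends of such chains of arbitrarily small cost.

The set $M'$ contains $Tz_0$. It is $T$-invariant, since appending $Tz_k$ costs nothing. It is closed, since replacing $z_k$ by $z$ changes the cost by at most $q(z-z_k)$. Hence $M'=M$, and in particular $z_0\in M'$.

Given $\varepsilon>0$, take a chain with $z_k=z_0$ and cost less than $\varepsilon$, with $k$ as small as possible. Suppose that $x(z_i)=x(z_j)$ with $0\le i<j<k$. Then $Tz_i=Tz_j$, so deleting $z_{i+1},\dots,z_j$ does not increase the cost. This contradicts the choice of $k$. Thus $x(z_0),\dots,x(z_{k-1})$ are distinct. By (2),
$$\sum_{i<k}\big(d(z_i)+\lambda(x(z_i))\big)=\sum_{i<k}(z_{i+1}-Tz_i),$$
and the seminorm $q$ of this vector is less than $\varepsilon$. ∎

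**Theorem 1.** *Let $K$ be a compact Hausdorff space and let $F:K\to Y$ be c-lsc with relatively $\tau$-compact range. Then $\langle X_\partial,F+G,\Lambda\rangle$ has a $\Lambda_\tau$-efficient solution for every closed $X_\partial\subset K$ and every $\tau$-continuous $G:X_\partial\to Y$.*

*Proof.* The mapping $F+G$ is c-lsc on $X_\partial$ and has relatively $\tau$-compact range. If there were no solution, Lemma 2 with $E=\Lambda_0$ would give a balanced family. ∎

In particular, Theorem 1 applies with $\tau=w$ to bounded c-lsc mappings from a bounded weakly closed subset of a reflexive space into a reflexive space.

For the converse we need the following construction.

**Lemma 3.** *Let $K$ be compact metric and $\tau=s$. Let $d_k$ be jumps of $F$ at distinct points $x_k$, and let $\lambda_k\in\Lambda_0$, where $1\le k\le m$ or $1\le k<\infty$. Suppose that $\sum_k(d_k+\lambda_k)=0$. In the infinite case suppose also that $x_k\to x_0$ and $F(x_k)\to F(x_0)$ for a point $x_0$ different from all $x_k$.*

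*Then there are a non-empty closed set $X_\partial\subset K$ and a continuous $G:X_\partial\to Y$ such that $H=F+G$ has the following property: for each $x\in X_\partial$ there is $x'\in X_\partial$ for which $H(x)-H(x')$ is a positive multiple of some $\lambda_k$.*

*Proof.* In the finite case put $x_0=x_m$. Let $z_k=\sum_{j>k}(d_j+\lambda_j)$. Then $z_0=0$ and $z_{k-1}=z_k+d_k+\lambda_k$.

For each $k\geq1$ with $d_k\ne0$ choose points $x_{ki}$, $i\ge1$, such that
$$\mathrm{dist}(x_{ki},x_k)+\|F(x_{ki})-F(x_k)-d_k\|\le2^{-k-i}.$$
Each $x_k$, $k\ge1$, is isolated among the given points. So the new points can be taken distinct from each other and from the given ones. Choose numbers $1>t_{k1}>t_{k2}>\dots>0$ with $t_{ki}\|\lambda_k\|\le2^{-k-i}$.

Let $X_\partial$ consist of all $x_k$, $k\ge0$, and all $x_{ki}$. This set is closed. Define
$$H(x_k)=z_k,\qquad H(x_{ki})=z_k+d_k+t_{ki}\lambda_k,\qquad G=H-F.$$
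Then $\|G(x_{ki})-G(x_k)\|\le2^{1-k-i}$, and in the infinite case $G(x_k)\to G(x_0)$. Hence $G$ is continuous.

For $x=x_{ki}$ take $x'=x_{k,i+1}$. For $x=x_{k-1}$ take $x'=x_{k1}$ if $d_k\ne0$, and $x'=x_k$ otherwise. ∎

**Theorem 2.** *Let $\mathrm{Int}\,\Lambda\neq\emptyset$ and $\tau=s$. Let $K$ be compact metric and let $F:K\to Y$ have relatively compact range. The following are equivalent:*

- *(a) $\langle X_\partial,F+G,\Lambda\rangle$ has a weakly efficient solution for every closed $X_\partial\subset K$ and every continuous $G:X_\partial\to Y$;*
- *(b) no finite sum of jumps of $F$ at distinct points lies in $-\mathrm{Int}\,\Lambda$.*

*If they hold, some weighted sum of $F$ is lower semicontinuous at all but countably many points.*

*Proof.* If $m$ jumps at distinct points have sum $-\lambda\in-\mathrm{Int}\,\Lambda$, then Lemma 3 with $\lambda_k=\lambda/m$ shows that (a) fails.

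If (a) fails, Lemma 2 with $E=\mathrm{Int}\,\Lambda$ gives a balanced family with interior $\lambda$. Apply Definition 3 to a member $(x,d,\lambda)$ and to $V=\lambda-\mathrm{Int}\,\Lambda$. We get $\sum d_i\in-\mathrm{Int}\,\Lambda$, so (b) fails.

Now assume (b). Let $D^*$ be the set of vectors each of whose neighborhoods contains jumps at uncountably many points. All jumps lie in a compact set. By the Lindelöf property, only countably many points have a jump outside $D^*$.

If $\mathrm{conv}\,D^*$ met $-\mathrm{Int}\,\Lambda$, so would a finite sum of elements of $D^*$, with repetitions allowed. Approximating its terms by jumps at distinct points would contradict (b). By separation, some $\ell\in\Lambda^*\setminus\{0\}$ is non-negative on $D^*$. Since the range of $F$ is relatively compact, $\ell F$ is lower semicontinuous at every point whose jumps all lie in $D^*$. ∎

Example 1 shows that the exceptional set cannot be removed in general. It disappears under a mild regularity assumption.

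**Corollary 1.** *In Theorem 2, let $K$ be a weakly compact convex subset of a separable Banach space, with the weak topology, and let $F$ be uniformly continuous in norm. Then (a) holds if and only if some weighted sum of $F$ is weakly lower semicontinuous on $K$.*

*Proof.* For sufficiency, minimize the corresponding weighted sum of $F+G$. For necessity, take $\ell$ from Theorem 2. Suppose that $x_k\rightharpoonup x$ and $\lim\ell F(x_k)<\ell F(x)$, and fix $z\in K\setminus\{x\}$. By uniform continuity, the sequence $(1-t)x_k+tz$ violates lower semicontinuity at $(1-t)x+tz$ for all small $t>0$. This gives uncountably many exceptional points, a contradiction. ∎

## 5 Lexicographic quasiconvexity of vector-valued integrands

From now on we assume (1). Let $Q=(0,1)^n$. For $A\in\mathbb M$ put
$$D_0(A)=\Big\{\int_Qf(A+\nabla\varphi)\,dx-f(A):\ \varphi\in W_0^{1,p}(Q;\mathbb R^N)\cap L^\infty\Big\},\qquad D(A)=\mathrm{cl}_s\,D_0(A).$$
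By (1) and density, the boundedness of $\varphi$ does not affect $D(A)$. A weighted sum $\ell f$ is quasiconvex exactly when $\ell\ge0$ on all the sets $D_0(A)$.

**Definition 4.** The integrand $f$ is *lexicographically quasiconvex* if there is a scale such that $D(A)\subset\Pi$ for all $A\in\mathbb M$.

**Example 2.** Let $\Lambda=\mathbb R^2_+$, $p=2$ and $f(\xi)=(|\xi|^2,\ |\xi|^2-|\xi|)$. The first coordinate of an element of $D_0(A)$ is $\int_Q|\nabla\varphi|^2dx$. So an element of $D(A)$ either has positive first coordinate or is zero. Thus $f$ is lexicographically quasiconvex for the scale formed by the two coordinates. No weighted sum that involves the second component is quasiconvex, since it has a concave corner at $0$ along every rank-one line.

**Lemma 4.** *Let $U,U'$ be non-empty bounded open sets with boundaries of measure zero. Let $\varphi_i\in W_0^{1,p}(U;\mathbb R^N)\cap L^\infty$ and $\mu_i\ge0$ satisfy $\sum\mu_i=1$ and $\sum\mu_i\|\nabla\varphi_i\|_p^p<\infty$. For every $\varepsilon>0$ there is $\varphi\in W^{1,p}_0(U';\mathbb R^N)$ such that $|\varphi|\le\varepsilon\,\mathrm{dist}(\cdot,\partial U')$ and*
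$$\frac1{|U'|}\int_{U'}h(\nabla\varphi)\,dx=\sum_i\frac{\mu_i}{|U|}\int_Uh(\nabla\varphi_i)\,dx$$
*for $h=|\cdot|^p$ and for $h=f(A+\cdot)$, $A\in\mathbb M$.*

*Proof.* Cut $U'$ by parallel hyperplanes into open sets $U_i$ of measure $\mu_i|U'|$. By Vitali's theorem, $U_i$ is covered up to a null set by disjoint sets $x+r\overline U\subset U_i$ with $r\|\varphi_i\|_\infty\le\varepsilon\,\mathrm{dist}(x+r\overline U,\partial U')$. On such a set put $\varphi=r\varphi_i((\cdot-x)/r)$. The identities follow by a change of variables. The one for $|\cdot|^p$ shows that the sum of the pieces converges in $W_0^{1,p}$. ∎

We use the following known facts on gradient Young measures ([6, 9]; see [16, Chapters 4 and 5]).

**Proposition 1.** *Let $u_k\rightharpoonup u$ in $W^{1,p}(\Omega;\mathbb R^N)$. There are a subsequence and a weakly\* measurable family of probability measures $\nu_x$ on $\mathbb M$ with the following properties.*

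1. *The images $\pi_k$ of Lebesgue measure under $\nabla u_k$ converge narrowly to $\pi=\int_\Omega\nu_x\,dx$, and $\pi$ has a finite $p$-th moment.*
2. *For a.e. $x$ there are $\varphi_j\in W^{1,p}_0(Q;\mathbb R^N)$ such that $|\nabla\varphi_j|^p$ is equi-integrable and the distributions of $\nabla u(x)+\nabla\varphi_j$ converge narrowly to $\nu_x$.*

**Lemma 5.** *Let $f$ be lexicographically quasiconvex. Suppose that $u_k\rightharpoonup u$ in $W^{1,p}$ and $\limsup\ell_0I(u_k)\le\ell_0I(u)$. Then, along a subsequence, $I(u_k)\to I(u)+d$ in norm, with $d\in\Pi$.*

*Proof.* On each ball, $f$ is a uniform limit of continuous mappings with finite-dimensional range. So (1) gives $\int f\,d\pi_k\to\int f\,d\pi$ in norm whenever finite measures $\pi_k$ converge narrowly to $\pi$ and
$$\lim_{R\to\infty}\limsup_k\int_{|\xi|>R}|\xi|^p\,d\pi_k=0.\tag{3}$$
Together with part 2 of Proposition 1, this shows that
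$$\gamma(x):=\int f\,d\nu_x-f(\nabla u(x))\in D(\nabla u(x))\subset\Pi\quad\text{for a.e. }x.$$
The mapping $\gamma$ is separably valued and weakly measurable. By (1) it is Bochner integrable.

We exclude concentrations as in [8]. Normalize $\ell_0(e)=1$ and put $h=\ell_0f+a\ge a^{-1}|\cdot|^p$. Since $\ell_0\gamma\ge0$,
$$\limsup_k\int h\,d\pi_k\le\int_\Omega h(\nabla u)\,dx\le\int h\,d\pi .$$
Hence $\limsup_k\int(1-\zeta)h\,d\pi_k\le\int(1-\zeta)h\,d\pi$ for every continuous compactly supported cut-off function $\zeta$. This gives (3). Therefore $I(u_k)\to I(u)+d$ with $d=\int_\Omega\gamma\,dx$.

If every $\ell_\alpha\gamma$ vanishes a.e., then $d\in\Pi$. Otherwise let $\alpha$ be the first index for which it does not. On the separable range of $\gamma$, the union of the open sets $\{\ell_\beta\ne0\}$, $\beta<\alpha$, reduces to a countable union. So for a.e. $x$ all these $\ell_\beta$ vanish at $\gamma(x)$, and hence $\ell_\alpha\gamma(x)\ge0$. Thus $\ell_\beta(d)=0$ for $\beta<\alpha$ and $\ell_\alpha(d)>0$. ∎

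The failure of lexicographic quasiconvexity is witnessed by a convergent series.

**Lemma 6.** *If $f$ is not lexicographically quasiconvex, there are vectors $y_k$, $k\geq1$, such that*
$$y_k=\lambda_k+\sum_{i\in N_k}\beta_i\gamma_i,\qquad\|y_k\|\le2^{-k},\qquad\sum_ky_k=0.\tag{4}$$
*Here $\lambda_k\in\Lambda_0$, the sets $N_k\subset\mathbb N$ are finite and disjoint, $\beta_i\ge0$, and $\gamma_i\in D(A_i)$ for some matrices $A_i$.*

*If no weighted sum of $f$ is quasiconvex, one can take $\lambda_k\succeq e$ and $\gamma_i\in D_0(A_i)$.*

*Proof.* Let $C$ be the convex cone generated by $\Lambda$ and all the sets $D(A)$. We define closed subspaces by transfinite induction, starting from $L_0=Y$.

If $C\cap L_\alpha$ is not dense in $L_\alpha$, the Hahn–Banach theorem gives $\ell_\alpha\in Y^*$ that is non-zero on $L_\alpha$ and non-negative on $C\cap L_\alpha$. We then put $L_{\alpha+1}=L_\alpha\cap\ker\ell_\alpha$. At limit ordinals we take intersections. The subspaces strictly decrease, so the process stops at a subspace $L$ in which $C\cap L$ is dense.

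Every element of $C\setminus L$ is lexicographically positive. If $L$ did not meet $\Lambda_0$, the family $(\ell_\alpha)$ would be a scale as in Definition 4. So there is $\lambda\in L\cap\Lambda_0$.

The set $S=\lambda+(C\cap L)$ is dense in $L$. Choose $y_k\in S$ successively so that $\|y_1+\dots+y_k\|<2^{-k-2}$. This gives (4), because $\lambda+\Lambda\subset\Lambda_0$.

If no weighted sum is quasiconvex, the convex cone $C_0$ generated by $\Lambda$ and all $D_0(A)$ is dense in $Y$. In this case use $S=e+C_0$. ∎

## 6 An exact penalty for vector-valued integrals

Fix data as in (4). We construct a Cantor set of piecewise affine functions and a lower order term that penalizes every other function, simultaneously for all weighted sums.

**The functions $w_\sigma$.** Choose disjoint open cubes $S_i$, $i\in\bigcup_k N_k$, and $Q_{kj}$, $k,j\ge1$, in $\Omega$, with $|Q_{kj}|=\kappa2^{-k-j}$ for a small $\kappa>0$. We take the side lengths summable and place the cubes in a row, so that they accumulate at one point only.

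Let $w$ vanish outside the cubes $S_i$. On each $S_i$ let $w$ be continuous, zero on the boundary, and affine on the simplices of a finite triangulation, with $\nabla w=A_i$ on one open simplex $P_i$. Rescaling preserves gradients. So we can take $S_i$ small enough that $\int_{S_i}|\nabla w|^pdx\le2^{-i}$, and then $w\in X$.

Let $q_{kj}=\mathrm{dist}(\cdot,\mathbb R^n\setminus Q_{kj})$ and fix a unit vector $b\in\mathbb R^N$. For each array of signs $\sigma=(\sigma_{kj})$ put
$$w_\sigma=w+\sum_{k,j}\sigma_{kj}\,q_{kj}\,b .$$
The map $\sigma\mapsto w_\sigma\in X$ is injective and continuous for the product topology.

We call *cells* the following sets:

- the open simplices in the cubes $S_i$;
- the $2n$ open pyramids in each $Q_{kj}$ on which $q_{kj}$ is affine;
- the complement in $\Omega$ of the closure of the union of all the cubes.

The cells are disjoint, have boundaries of measure zero and cover almost all of $\Omega$. Each $w_\sigma$ is affine on each cell. Changing the sign $\sigma_{kj}$ only exchanges the gradients on opposite pyramids. Hence $I(w_\sigma)=I_*$ does not depend on $\sigma$.

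Put $\delta(x)=\mathrm{dist}(x,\partial P)$ for $x$ in a cell $P$, and $\omega=1+|\nabla w|^p$. Then $|\nabla w_\sigma|^p\le\omega$ a.e. On $Q_{kj}$ we have $\omega=1$ and $\delta\le q_{kj}$.

**The penalty.** By (1) there is $c=c(a,p)\ge1$ such that
$$f(B+\xi')-f(B+\xi)\preceq\big(c\omega+(ct^p-c^{-1})|\xi|^p\big)e\tag{5}$$
whenever $\omega\ge\max\{1,|B|^p\}$, $0\le t\le1$ and $|\xi'|\le1+t|\xi|$. Fix $R\ge2$ and $\theta\in[1/2,1)$ with
$$cR^{-p}\le\frac1{2c},\qquad(1-\theta)c-\frac\theta{2c}\le-\frac1{4c},$$
and define $\varrho\in(0,1]$ by $R^{-\varrho}=\theta$. Set
$$r_\sigma(x,z)=\min\Big\{1,\frac{|z-w_\sigma(x)|}{\delta(x)}\Big\}^{\varrho},\qquad\psi(x,z)=\omega(x)\min_\sigma r_\sigma(x,z),\qquad\Psi(u)=\int_\Omega\psi(x,u)\,dx .$$
At each $x$ the minimum over $\sigma$ involves at most two values. So $\psi$ is a Carathéodory function bounded by $\omega\in L^1(\Omega)$.

**Lemma 7.** *There is a constant $M\geq 0$ with the following property. For every $u\in X$, every array $\sigma'$ and every $\varepsilon>0$ there is $u'\in X$ such that*
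$$|u'-w_{\sigma'}|\le\varepsilon\delta\ \text{ a.e.},\qquad I(u')\preceq I(u)+M\Psi(u)\,e .$$
*Moreover, $\Psi(u)=0$ only if $u=w_\sigma$ for some $\sigma$.*

*Proof. Step 1: choice of signs.* We use the weighted Poincaré inequality
$$\min_{t\in\mathbb R}\int_{Q_{kj}}|\zeta-t|\,dx\le C_n\int_{Q_{kj}}q_{kj}|\nabla\zeta|\,dx\tag{6}$$
for bounded $\zeta\in W^{1,1}_{\rm loc}(Q_{kj})$. By scaling, it is enough to check it on the cube $(-1,1)^n$, with weight $q(x)=1-|x|_\infty$. There
$$\int|\zeta(x)-\zeta(x/2)|\,dx\le\sqrt n\int_{1/2}^1\!\int|\nabla\zeta(tx)|\,dx\,dt\le2^n\sqrt n\int q|\nabla\zeta|\,dx,$$
and the usual Poincaré inequality applies on the half cube, where $q\ge1/2$.

Let $\chi(t)=\max\{-1,\min\{1,2t\}\}$, and put $\zeta=\chi(u\cdot b/q_{kj})$ on $Q_{kj}$. Let $\sigma_{kj}$ be the sign of a minimizing $t$ in (6), with $\sigma_{kj}=1$ if $t=0$. Set
$$v=u-w_\sigma,\qquad r(x)=r_\sigma(x,u(x)).$$
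Let $V$ and $W$ be the unions over $k,j$ of the subsets $\{|\zeta|<1\}$ and $\{\zeta=-\sigma_{kj}\}$ of $Q_{kj}$, respectively.

On $V$ we have $|u\cdot b|<q_{kj}/2$. So there
$$r\ge\psi(x,u)\ge\tfrac12,\qquad q_{kj}|\nabla\zeta|\le2|\nabla u|+1\le2|\nabla v|+3 .$$
Elsewhere in the cubes $Q_{kj}$ we have $\nabla\zeta=0$ a.e. Hence (6) gives $|W|\le C_n\int_V(2|\nabla v|+3)\,dx$.

Outside $V\cup W$ the minimum defining $\psi(x,u(x))$ is attained at $\sigma$, so $\psi(x,u)=\omega r$. Thus $\int\omega r\,dx\le\Psi(u)+|V|+|W|$, and also $|V|\le2\Psi(u)$. Since $p>1$, Young's inequality yields, for every $\eta>0$,
$$\int_\Omega\omega r\,dx\le C_\eta\Psi(u)+\eta\int_\Omega r|\nabla v|^p\,dx,\tag{7}$$
where $C_\eta$ depends only on $\eta$, $n$ and $p$. If $\Psi(u)=0$, letting $\eta\to0$ gives $u=w_\sigma$.

*Step 2: averaging of truncations.* For $i\ge0$ let $v_i(x)$ be the projection of $v(x)$ onto the ball of radius $R^{-i}\delta(x)$ centered at $0$. On each cell $P$ this is a Sobolev function bounded by $\mathrm{dist}(\cdot,\partial P)$. So it belongs to $W^{1,p}_0(P;\mathbb R^N)\cap L^\infty$.

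We have $\nabla v_i=\nabla v$ a.e. on $\{|v|\le R^{-i}\delta\}$. On the complement, $v_i=R^{-i}\delta\,v/|v|$, and therefore
$$|\nabla v_i|\le1+\frac{R^{-i}\delta}{|v|}\,|\nabla v| .$$

Let $\mu_i=(1-\theta)\theta^i$. At a point where $v\ne0$, let $m$ be the least $i\geq 0$ with $R^{-i}\delta<|v|$. The definition of $\varrho$ gives $r/2\le\theta^m\le r$. For $i<m$ the gradient is unchanged. We apply (5) with $B=\nabla w_\sigma$, taking $t=1$ for $i=m$ and $t=1/R$ for $i>m$. This gives
$$\begin{aligned}\sum_i\mu_if(\nabla w_\sigma+\nabla v_i)-f(\nabla u)&\preceq\theta^m\Big(c\omega+\Big((1-\theta)c-\frac\theta{2c}\Big)|\nabla v|^p\Big)e\\&\preceq\Big(c\,\omega r-\frac{r|\nabla v|^p}{8c}\Big)e .\end{aligned}$$
On $\{v=0\}$ the first and last expressions vanish a.e. The series is dominated by an integrable function, because $|\nabla v_i|\le1+|\nabla v|$. Integrating and using (7) with $\eta=1/(8c^2)$, we obtain, with $M=cC_\eta$,
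$$\sum_i\mu_i\int_\Omega f(\nabla w_\sigma+\nabla v_i)\,dx\preceq I(u)+M\Psi(u)e.\tag{8}$$

*Step 3: realization of the average.* If a cell $P$ is a pyramid in a cube with $\sigma_{kj}\ne\sigma'_{kj}$, let $P'$ be the opposite pyramid. Otherwise let $P'=P$. Then $|P'|=|P|$, and $\nabla w_{\sigma'}$ on $P'$ equals $\nabla w_\sigma$ on $P$.

Apply Lemma 4 with $U=P$, $U'=P'$ and $\varphi_i=v_i|_P$. The resulting functions add up to some $\varphi\in X$, since $\sum_i\mu_i\int_\Omega|\nabla v_i|^pdx<\infty$. We have $|\varphi|\le\varepsilon\delta$. For $u'=w_{\sigma'}+\varphi$, the value $I(u')$ is the left side of (8). ∎

**Lemma 8.** *For each $k$ there is $\eta_k>0$ with the following property. For all $\eta\in(0,\eta_k]$, all $\sigma$ and all $\varepsilon>0$ there is $u'\in X$ such that*
$$|u'-w_\sigma|\le\varepsilon\delta\ \text{ a.e.},\qquad\|I(u')-I_*-\eta(y_k-\lambda_k)\|\le\varepsilon .$$
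*If $\gamma_i\in D_0(A_i)$ for all $i$, the last norm can be made zero.*

*Proof.* Choose $\eta_k$ so that $\eta_k\beta_i\le|P_i|$ for $i\in N_k$. For such $i$, take a test function on $Q$ whose element of $D_0(A_i)$ approximates or equals $\gamma_i$. Apply Lemma 4 with $U=Q$ and $U'=P_i$, giving this function the weight $\eta\beta_i/|P_i|$ and the zero function the remaining weight. Add the resulting functions to $w_\sigma$. ∎

## 7 Criterion for the existence of efficient solutions to variational problems

**Theorem 3.** *Let $f$ be continuous and satisfy (1). The following are equivalent:*

- *(a) $f$ is lexicographically quasiconvex;*
- *(b) $I$ is c-lsc, with $\tau=s$, on every weakly compact subset of $X$ endowed with the weak topology;*
- *(c) $\langle X_\partial,I+G,\Lambda\rangle$ has a $\Lambda_w$-efficient solution for every sequentially weakly closed subset $X_\partial$ of a class $u_0+X$ and every bounded, sequentially weak-to-norm continuous $G:X_\partial\to Y$;*
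- *(d) $\langle X_\partial,I+G,\Lambda\rangle$ has a Pareto solution for every weakly compact $X_\partial\subset X$ and every weak-to-norm continuous $G:X_\partial\to Y$;*
- *(e) $\langle X,J_g,\Lambda\rangle$ has a $\Lambda_s$-efficient solution for every $g\in\mathcal G$.*

*Proof.* Weakly compact subsets of $X$ are metrizable. Clearly (c) implies (d) and (e).

*(a) implies (b).* Let $d$ be a jump of $I$. If $\ell_0(d)>0$, then $d\in\Pi$. Otherwise $d\in\Pi$ by Lemma 5. Now apply Lemma 1.

*(a) implies (c).* Let $J=I+G$ and $m=\inf_{X_\partial}\ell_0J$, which is finite. By coercivity and Lemma 5, every minimizing sequence for $\ell_0J$ has a subsequence such that
$$u_k\rightharpoonup u\in X_\partial,\qquad J(u_k)\to J(u)+d\ \text{ in norm},\qquad d\in\Pi.\tag{9}$$
It follows that $Z=\{y\in\mathrm{cl}_sJ(X_\partial):\ell_0(y)=m\}$ is non-empty and norm compact. It also follows that for each $\eta>0$ there is $\varepsilon>0$ with
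$$J(X_\partial)\cap\{\ell_0<m+\varepsilon\}\subset Z+\eta B_Y,$$
where $B_Y$ is the closed unit ball. The right side is weakly closed. Hence every $y\in\mathrm{cl}_wJ(X_\partial)$ with $\ell_0(y)=m$ belongs to $Z$.

Minimize the functionals $\ell_\alpha$ successively on $Z$, taking intersections at limit ordinals. By compactness some point $y^*$ survives all the steps. Then $y-y^*\in\Pi$ for every $y\in\mathrm{cl}_wJ(X_\partial)$. By (9), $y^*=J(u)+d$ with $u\in X_\partial$ and $d\in\Pi$. So $y-J(u)\in\Pi$ for all these $y$. Since $\Pi$ does not meet $-\Lambda_0$, the point $u$ is $\Lambda_w$-efficient.

For the rest of the proof assume that (a) fails. Take a series (4) and the objects of Section 6.

*Then (b) and (d) fail.* Split each $y_k$ into $n_k$ equal terms, where the integer $n_k$ is at least $1/\eta_k$ and at least $\|y_k-\lambda_k\|$. We obtain an absolutely convergent series $\sum_l(d_l+\lambda'_l)=0$. Its terms have the form $d_l=(y_k-\lambda_k)/n_k$ and $\lambda_l'=\lambda_k/n_k$, and $\|d_l\|\le1$.

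By coercivity, some closed ball $K\subset X$ contains $\{u:\|I(u)-I_*\|\le2\}$. The functions of Lemma 8 converge uniformly to $w_\sigma$ as $\varepsilon\to0$. So each $d_l$ is a jump of $I|_K$ at every $w_\sigma$.

Choose distinct arrays $\sigma_l$ converging to a further array $\sigma_0$. The triples $(w_{\sigma_l},d_l,\lambda'_l)$ form a balanced family, because the partial sums tend to $0$. Thus (b) fails. Since $I(w_{\sigma_l})=I(w_{\sigma_0})$, Lemma 3 shows that (d) fails.

*Then (e) fails.* Define $g\in\mathcal G$ by
$$g(x,z)=(M+2)\,\psi(x,z)\,e+\frac1\kappa\sum_{k,j}\mathbf 1_{Q_{kj}}(x)\,\chi\Big(\frac{z\cdot b}{q_{kj}(x)}\Big)2^ky_k .$$
Then
$$J_g(u)=I(u)+(M+2)\Psi(u)e+\sum_kt_k(u)\,y_k,$$
where
$$t_k(u)=\sum_j\frac{2^{-j}}{|Q_{kj}|}\int_{Q_{kj}}\chi\Big(\frac{u\cdot b}{q_{kj}}\Big)dx\in[-1,1].$$
If $|u'-w_\sigma|\le\varepsilon\delta$ with $\varepsilon\le1/2$, then
$$t_k(u')=\sum_j2^{-j}\sigma_{kj},\qquad\Psi(u')\le\varepsilon^\varrho\int_\Omega\omega\,dx.\tag{10}$$
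Every sequence $(t_k)$ in $[-1,1]$ is represented in this way by some $\sigma$. We show that no $u\in X$ is $\Lambda_s$-efficient.

*Case 1: $\Psi(u)>0$.* Let $\sigma'$ represent $(t_k(u))$. Take $u'$ from Lemma 7, with $\varepsilon\le1/2$ so small that $(M+2)\Psi(u')\le\Psi(u)$. By (10),
$$J_g(u')\preceq J_g(u)-\Psi(u)\,e.\tag{11}$$

*Case 2: $\Psi(u)=0$.* By Lemma 7, $J_g(u)=I_*+\sum t_ky_k$ with $t_k\in[-1,1]$. We may assume that $t_k>-1$ for some $k$. Indeed, if all $t_k$ equal $-1$, we can replace them all by $0$, because $\sum y_k=0$.

Fix such a $k$ and a number $\eta\in(0,\eta_k]$ with $t_k-\eta\ge-1$. Let $\sigma$ represent the sequence obtained by replacing $t_k$ with $t_k-\eta$. For $u'$ from Lemma 8, with $\varepsilon\le1/2$,
$$J_g(u')=J_g(u)-\eta\lambda_k+(M+2)\Psi(u')e+\big(I(u')-I_*-\eta(y_k-\lambda_k)\big).\tag{12}$$
The last two terms tend to $0$ as $\varepsilon\to0$. Hence $J_g(u)-\eta\lambda_k\in\mathrm{cl}_sJ_g(X)$, and $u$ is not $\Lambda_s$-efficient. ∎

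The same construction gives the criterion for weak efficiency. Call $u$ *$e$-efficient* if there are no $u'\in X$ and $t>0$ with $J_g(u')\preceq J_g(u)-te$. Every Pareto solution is $e$-efficient. For $e\in\mathrm{Int}\,\Lambda$ this notion coincides with weak efficiency.

**Theorem 4.** *Let $f$ be continuous and satisfy (1). The problem $\langle X,J_g,\Lambda\rangle$ has an $e$-efficient solution for every $g\in\mathcal G$ if and only if some weighted sum of $f$ is quasiconvex. In particular, if it has a Pareto solution for every $g\in\mathcal G$, then some weighted sum of $f$ is quasiconvex.*

*Proof.* If $\ell f$ is quasiconvex, then $\ell J_g$ is coercive and sequentially weakly lower semicontinuous [1, 14]. Its minimizer is $e$-efficient, because $\ell(e)>0$.

Otherwise take (4) with $\lambda_k\succeq e$ and $\gamma_i\in D_0(A_i)$, and define $g$ as above. In Case 1 we have (11). In Case 2, Lemma 8 lets us make the last term of (12) zero. For small $\varepsilon$ this gives $J_g(u')\preceq J_g(u)-\eta e/2$. So no $u$ is $e$-efficient. ∎

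The last example shows that finite sums of jumps, which suffice in Theorem 2, do not suffice when the cone has empty interior.

**Example 3.** Let $n=N=1$ and $p=2$. Let $Y=l_2$, with its positive cone and unit vectors $e_k$, and let $e=(2^{-k})_{k\ge1}$. Let $h$ be the piecewise linear interpolant of $\xi^2$ at the integers, and put
$$f(\xi)=h(\xi)\,e+\sum_{k\ge1}2^{-k}\,\mathrm{dist}\big(\xi,\mathbb R\setminus(k,k+1)\big)\,(e_k-e_{k+1}).$$
The sum lies between $-e$ and $e$, so (1) holds.

The components of $f$ add up to the convex function $h$. On bounded sets, $I$ is bounded componentwise by a multiple of $e$. By dominated convergence, the components of any jump of $I$ have a non-negative sum. Hence no finite sum of jumps lies in $-\Lambda_0$.

On the other hand, convexity of $\ell f$ on $[k,k+1]$ forces $\ell(e_k)\le\ell(e_{k+1})$. No non-zero positive functional on $l_2$ satisfies this for all $k$. By Theorem 4, some $J_g$ has no Pareto solution. Regarded as a mapping into $l_1$, the same $f$ is lexicographically quasiconvex, with the summation functional as the scale.

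**Remark 2.** Two questions are not settled here. For general mappings and $\Lambda_\tau$-efficient solutions, we have proved only that cyclic lower semicontinuity is sufficient. Also, Pareto solvability of the unconstrained problems $\langle X,J_g,\Lambda\rangle$ for all $g\in\mathcal G$ lies between the conditions of Theorems 3 and 4. We do not know whether it already implies lexicographic quasiconvexity.
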